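\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\diag}{diag}

\title{Globally convergent stochastic $k$-PCA with near-optimal burn-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{tang} proved that Matrix Krasulina, an online algorithm for $k$-PCA, converges exponentially fast if the data have rank exactly $k$ and the algorithm starts near the solution. We remove both hypotheses and improve the rate. Let the data have squared norm at most $b$ and eigengap $g=\lambda_k-\lambda_{k+1}$. From a random start, and outside an event of probability $\delta$, the expected error after $n$ steps is $O(\nu/(g^2n))$ plus an exponentially decaying term. Here $\nu$ is at most $b$ times the variance outside the principal subspace. With a damped learning rate, under which the method coincides with Oja's, the exponential term is negligible after $\tilde O(b\lambda_k/g^2)$ samples. This is optimal up to logarithms for every spectrum, and it removes the polynomial factors in $k$ and $1/\delta$ from the best known bounds for Oja's method. The undamped method needs one more restriction on the learning rate, which disappears on rank-$k$ data. On such data we reduce its iteration complexity from quadratic to linear in $b/\lambda_k$.
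\end{abstract}

\section{Introduction}
Let $X\in\R^d$ be a centered random vector with $\|X\|^2\le b$, whose covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The $k$-PCA problem is
\[
\min_{W\in\R^{k\times d},\ WW^\top=I_k}\ \E\|X-W^\top WX\|^2 .
\]
When $g=\lambda_k-\lambda_{k+1}$ is positive, the rows of every minimizer span the same space, the \emph{principal subspace}. An online algorithm must estimate this space from a stream of independent copies of $X$, using $O(dk)$ memory.

\paragraph{Matrix Krasulina}
\citet{tang} extended the method of \citet{krasulina} to $k>1$ and observed that, on data of rank $k$, its gradient noise shrinks together with its error. The resulting theorem gives exponential convergence with probability $1-\delta$. It has three limitations. The rank must be exactly $k$. The initial error must be below $1/2$, which excludes a random start in high dimension. The learning rate must be $O(\lambda_k/(b^2\ln\frac1\delta))$, so that the guaranteed number of iterations is at least quadratic in $b/\lambda_k$. That paper asks whether the method converges at rate $O(1/n)$ on general data, and whether one bound can connect the two regimes.

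\paragraph{Oja's method and its burn-in}
The method of \citet{oja} is known to converge from a random start \citep{azl,hnw,prs,xuli}. These guarantees begin only after a \emph{burn-in} period, in which the iterate finds a neighborhood of the principal subspace. The known bounds on this period are polynomial in $k$ and in $1/\delta$ (Table~\ref{tab}). Reducing these factors has required a different algorithm, with staged initialization \citep{azl} or aggregation of independent runs \citep{jain,prs,gkty}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Reference & Method & Burn-in\\
\midrule
\citet{azl} & Oja & $k\,b\lambda_{\le k}/(\delta^2g^2)$\\
\citet{hnw} & Oja & $k\,b^2/(\delta^2g^2)$\\
\citet[Corollary 1]{prs} & Oja & $k^2\,b\lambda_{\le k}/(\delta g^2)$\\
\citet{xuli}, sub-Gaussian data & Oja & $k^3\lambda_1^2\big(1+d\sqrt{\lambda_{k+1}/\lambda_1}\big)/(\delta^2g^2)$\\
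\midrule
Corollary~\ref{cor} & damped Krasulina (= Oja) & $b\lambda_k/g^2$\\
Proposition~\ref{prop:lower} (lower bound) & any & $b\lambda_k/g^2$\\
\bottomrule
\end{tabular}
\caption{Burn-in of one run from a random start, with failure probability $\delta$. Logarithmic factors are omitted, and $\lambda_{\le k}=\lambda_1+\dots+\lambda_k\ge k\lambda_k$. Almost sure bounds on the centered updates have been replaced by $O(b)$.}
\label{tab}
\end{table}

\subsection{Our result: one global bound for low-rank and full-rank data}
Let $\Delta_n$ be the sum of the squared sines of the principal angles between the estimate and the principal subspace. For one randomly initialized run of Matrix Krasulina with a damped learning rate, we find an event $\G$ of probability at least $1-\delta$ such that
\[
\E[\Delta_n\mid\G]\ \le\ \frac{C\nu}{g^2n}+\frac{Cdk^2}{\delta^3}\exp\Big(-\frac{c\,n\,g^2}{b\lambda_k\ln(8nk/\delta)}\Big),
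\qquad \nu\le b\sum_{j>k}\lambda_j .
\]
The constants $c,C$ are absolute. The first term vanishes on rank-$k$ data. The second gives a burn-in of $\tilde O(b\lambda_k/g^2)$, which no estimator can improve by more than logarithmic factors. Up to logarithms, it is smaller than each bounded-data entry of Table~\ref{tab} by a factor of at least $k^2/\delta$.

For the undamped method we obtain the same first term, and the same exponent when the tail of the spectrum is small enough. When the tail is large our exponent for it is worse. This answers both questions of \citet{tang} for bounded data with an eigengap.

The main idea is to avoid following the iterate while it is far from the solution. We follow a reference trajectory that sees the same data but starts \emph{at} the solution. An exact formula expresses the actual iterate through the reference one. The only term in this formula that can blow up is the inverse of a shifted $k\times k$ Gaussian matrix, and we need to control it only at the final time.

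\section{Preliminaries}
The samples $X_1,X_2,\dots$ are independent copies of $X$. Uniform sampling from a finite dataset is a special case. The algorithm maintains a $k'\times d$ matrix, where $k\le k'\le d$ and $k<d$.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The algorithm and its random initialization are equivariant under rotations, so we work in an eigenbasis of the covariance matrix:
\[
X=(y,z)\in\R^k\times\R^{d-k},\qquad \E XX^\top=\diag(\Sigma_1,\Sigma_2),\qquad \Sigma_1=\diag(\lambda_1,\dots,\lambda_k).
\]
The principal subspace is $\mathcal S=\R^k\times\{0\}$, with orthogonal projector $U^*$. We put
\[
\kappa=\lambda_k/g\ge1,\qquad \lambda_{>k}=\tr\Sigma_2,\qquad
\nu=\E\big[\|y\|^2\|z\|^2\big]\le b\min\{\lambda_{\le k},\lambda_{>k}\}.
\]

\paragraph{Assumptions}
Throughout the paper,
\begin{equation}\label{eq:assume}
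\|X\|^2\le b\ \text{ almost surely},\qquad g=\lambda_k-\lambda_{k+1}>0 .
\end{equation}
\emph{Random initialization} means that the rows of $W_0$ are an orthonormal basis of the column space of a standard Gaussian matrix $G\in\R^{d\times k'}$, independent of the data. We split the first $k$ columns of $G$ into blocks $G_1\in\R^{k\times k}$ and $G_2\in\R^{(d-k)\times k}$.

\begin{algorithm}[t]
\caption{Matrix Krasulina \citep{tang}, with a plain or damped learning rate}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $W_0\in\R^{k'\times d}$ with orthonormal rows; $\eta_1,\dots,\eta_n\in(0,1/b)$
\FOR{$t=1,\dots,n$}
\STATE $s_t\gets W_{t-1}X_t$ \ and \ $r_t\gets X_t-W_{t-1}^\top s_t$
\STATE $\hat\eta_t\gets\eta_t$ (\emph{plain}) \ or \ $\hat\eta_t\gets\eta_t/(1+\eta_t\|s_t\|^2)$ (\emph{damped})
\STATE $W_t\gets$ row orthonormalization of $W_{t-1}+\hat\eta_ts_tr_t^\top$
\ENDFOR
\STATE \textbf{Output:} $W_n$
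\end{algorithmic}
\end{algorithm}

\subsection{Oja and Krasulina}
Let $V_t$ be the row space of $W_t$ and let $P_t=W_t^\top W_t$. The plain version of Algorithm~\ref{alg} is the one studied by \citet{tang}. The damped version produces the same subspaces as Oja's method, by the following lemma. \citet{balzano} proved an equivalence of this kind between Oja's method and GROUSE.

\begin{lm}[Linear form of the update]\label{lm:linear}
We have $V_t=(I+\gamma_tX_tX_t^\top)V_{t-1}$, where $1/\gamma_t=1/\eta_t-\omega_t>0$. Here $\omega_t=0$ in the damped version and $\omega_t=\|s_t\|^2\le\|X_t\|^2$ in the plain version.
\end{lm}
\begin{proof}
Drop the index $t$. In both versions $\hat\eta=\gamma/(1+\gamma\|s\|^2)$. The algorithm maps $v\in V_{t-1}$ to $v+\hat\eta(X^\top v)r$. Both this map and $I+\gamma XX^\top$ fix $V_{t-1}\cap X^\perp$. That space and $p=P_{t-1}X$ together span $V_{t-1}$. Since $X=p+r$ and $X^\top p=\|s\|^2$,
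\[
(I+\gamma XX^\top)p=(1+\gamma\|s\|^2)\big(p+\hat\eta\|s\|^2r\big).
\]
So the two images of $p$ are proportional.
\end{proof}

\subsection{Subspaces as graphs}
For $T\in\R^{(d-k)\times k}$ let $\gr(T)=\{(a,Ta):a\in\R^k\}$. Thus $\mathcal S=\gr(0)$. The next lemma is the classical Riccati triangularization, written out for a rank-one update.

\begin{lm}[One-step factorization]\label{lm:factor}
Let $x=(y,z)$ and $\gamma>0$. Put $h=z-Ty$ and $q=y+T^\top z$, and suppose that $1/\mu:=1/\gamma+q^\top y$ is positive. Then, with $T^+=T+\mu hq^\top$,
\[
(I+\gamma xx^\top)\begin{pmatrix}I&0\\T&I\end{pmatrix}
=\begin{pmatrix}I&0\\T^+&I\end{pmatrix}
\begin{pmatrix}I+\gamma yq^\top&\gamma yz^\top\\0&I+\mu hz^\top\end{pmatrix}.
\]
Also $(I+\gamma yq^\top)^{-1}=I-\mu yq^\top$ and $\gamma(I-\mu yq^\top)y=\mu y$. In particular, $I+\gamma xx^\top$ maps $\gr(T)$ onto $\gr(T^+)$.
\end{lm}
\begin{proof}
Multiply out, using $\mu(1+\gamma q^\top y)=\gamma$ and $Ty+h=z$. Both sides have first block row $(I+\gamma yq^\top,\ \gamma yz^\top)$ and second block row $(T+\gamma zq^\top,\ I+\gamma zz^\top)$. The other two identities follow from the same relation between $\mu$ and $\gamma$.
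\end{proof}

\section{Main results}

\paragraph{Loss measure}
We use the loss of \citet{tang} and its operator-norm counterpart.
\begin{defn}[Subspace distances]
Let $\Delta_t=\tr(U^*(I-P_t))=\|(I-P_t)U^*\|_F^2$ and $\Delta^{\op}_t=\|(I-P_t)U^*\|^2$.
\end{defn}
These satisfy $\Delta_t^{\op}\le\Delta_t\le k\Delta_t^{\op}$. The point $(a,0)$ is within distance $\|Ta\|$ of $\gr(T)$, so
\begin{equation}\label{eq:graph}
\gr(T)\subseteq V_t\quad\Longrightarrow\quad \Delta_t\le\|T\|_F^2\ \text{ and }\ \Delta_t^{\op}\le\|T\|^2 .
\end{equation}

Our main theorem follows. We have not tried to optimize its constants.

\begin{thm}[Global convergence on general data]\label{thm:main}
Assume \eqref{eq:assume}. Fix $n\ge1$ and $\delta\in(0,1/2]$, and let $L=\ln(8nk/\delta)$. Choose deterministic learning rates with
\begin{equation}\label{eq:steps}
\eta_1\le\frac{g}{1500\,b\lambda_kL},\qquad 0\le\frac1{\eta_{t}}-\frac1{\eta_{t-1}}\le\frac g2\quad(2\le t\le n).
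\end{equation}
Run Algorithm~\ref{alg} with random initialization. For the plain version only, assume in addition that
\begin{equation}\label{eq:plain}
k\lambda_{>k}\,\frac{\eta_1b}{g}\Big(1+\frac{\eta_1b\lambda_1}{g}\Big)\le5\cdot10^{-7}\,\delta^2 .
\end{equation}
Let $R_n=3\cdot10^5\,dk^2\delta^{-3}\exp(-g\sum_{t\le n}\eta_t)$. Then there is an event $\G$ with $\Prob(\G)\ge1-\delta$ such that
\[
\E[\Delta_n\mid\G]\le\frac{24\,\eta_n\nu}{g}+R_n,
\qquad\text{and}\qquad
\Delta_n^{\op}\le\frac{1000\,\eta_nb\lambda_kL}{g}+R_n\ \text{ on }\G .
\]
\end{thm}

We make three observations.
(a) With a constant learning rate, the error decays exponentially down to a floor of at most $24\eta b\lambda_{>k}/g$. This is a guarantee for effectively low-rank data of the kind conjectured by \citet{tang}.
(b) The schedule $\eta_t=2/(g(t+t_0))$ is allowed for a $t_0$ that depends only logarithmically on $n$. It has $\exp(-g\sum_t\eta_t)\le(t_0+1)^2/(t_0+n+1)^2$, so both versions converge at rate $O(1/n)$.
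(c) Neither \eqref{eq:steps} nor \eqref{eq:plain} involves the dimension $d$.

A schedule that is first constant and then decreasing, as used by \citet{stich} for convex problems, achieves both behaviors at once.

\begin{cor}[One schedule for both regimes]\label{cor}
In Theorem~\ref{thm:main} let $n\ge2$, use the damped version, and set $1/\eta_t=1500\,b\lambda_kL/g+\frac g2\max\{t-\frac n2,0\}$. Then
\[
\E[\Delta_n\mid\G]\le\frac{96\,\nu}{g^2n}+R_n,\qquad
\Delta_n^{\op}\le\frac{4000\,b\lambda_kL}{g^2n}+R_n\ \text{ on }\G,
\]
where $R_n\le3\cdot10^5\,dk^2\delta^{-3}\exp\big(-ng^2/(4500\,b\lambda_kL)\big)$.
\end{cor}

The schedule uses $b$, $\lambda_k$ and $g$, but not $\nu$. For $\varepsilon\in(0,1)$, the numbers of samples sufficient for $\Delta^{\op}_n\le\varepsilon$ on $\G$ and for $\E[\Delta_n\mid\G]\le\varepsilon$ are, respectively,
\begin{equation}\label{eq:complexity}
\tilde O\Big(\frac{b\lambda_k}{g^2\varepsilon}\Big)
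\qquad\text{and}\qquad
\tilde O\Big(\frac{b\lambda_k}{g^2}+\frac{\min\{\nu,\,kb\lambda_k\}}{g^2\varepsilon}\Big).
\end{equation}
Here $\tilde O$ hides logarithms of $d$, $1/\delta$, $1/\varepsilon$ and $b\lambda_k/g^2$. If $y$ and $z$ are independent and the spectrum takes two values, then $\nu/(g^2n)=k(d-k)\lambda_1\lambda_{k+1}/(g^2n)$. This is the order of the minimax rate in the sub-Gaussian model of \citet{vulei}.

On data of rank exactly $k$, the factor $L$ can be removed and almost every starting point works.

\begin{thm}[Rank-$k$ data]\label{thm:rank}
Assume \eqref{eq:assume} and $\lambda_{k+1}=0$. Run either version of Algorithm~\ref{alg} with any constant $\eta\in(0,1/b)$, and let $\alpha=(2+\eta b)/(1+\eta b)^2>3/4$.
\begin{enumerate}
\item[(i)] If $W_0$ is fixed and the principal angles $\vartheta_1,\dots,\vartheta_k$ between $\mathcal S$ and $V_0$ are less than $\pi/2$, then $\E\Delta_t\le(1-\alpha\eta\lambda_k)^t\sum_i\tan^2\vartheta_i$ for all $t$.
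\item[(ii)] With random initialization, for each $\delta\in(0,1)$ there is an event $\G$ of probability at least $1-\delta$ such that $\E[\Delta_t\mid\G]\le81\,dk\,\delta^{-2}(1-\alpha\eta\lambda_k)^t$ for all $t$.
\end{enumerate}
\end{thm}

A standard two-point argument shows that the time scale $b\lambda_k/g^2$ in these results is the right one. A related lower bound for the $1/n$ term is due to \citet[Theorem 6]{azl}.

\begin{prop}[Lower bound for every spectrum]\label{prop:lower}
Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ satisfy $g>0$ and $\sum_i\lambda_i\le b$. There are two centered distributions with this spectrum and with $\|X\|^2\le b$ such that every estimator of a $k$-dimensional subspace from $n$ samples satisfies, under one of them,
\[
\Prob\big(\Delta_n^{\op}\ge\tfrac12\big)\ge\frac14\Big(1-\frac{g^2}{b\lambda_k}\Big)^{2n}.
\]
\end{prop}
If $g^2\le b\lambda_k/2$, which is automatic for $k\ge2$, then confidence $1-\delta$ therefore requires $n\ge\frac{b\lambda_k}{4g^2}\ln\frac1{4\delta}$.

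\paragraph{Comparison with \citet[Theorem 1]{tang}}
The hypotheses of that theorem imply $\Delta_0<1/2$ and $\eta b\le\sqrt2-1$. Then $\sum_i\tan^2\vartheta_i\le\Delta_0/(1-\Delta_0)<1$ and $\alpha>1$. So Theorem~\ref{thm:rank}(i) gives $\E\Delta_t\le e^{-\eta\lambda_kt}$, which implies the earlier bound and needs no conditioning. With $\eta=1/(2b)$, the same algorithm reaches error $\varepsilon$ from a random start in $O(\frac b{\lambda_k}\ln\frac d{\delta\varepsilon})$ steps. The earlier guarantee needs a warm start and $\Omega(\frac{b^2}{\lambda_k^2}\ln\frac1\delta\ln\frac1\varepsilon)$ steps. Theorem~\ref{thm:main} also drops the rank assumption.

\subsection{Related Works}
For $k=1$, rates for Krasulina's method on general data were proved by \citet{bdf} and \citet{raja}. We know of no earlier global rate for plain Matrix Krasulina with $k>1$. \citet{zb} studied global convergence on low-rank data for the related GROUSE algorithm.

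The strongest earlier results concern Oja's method. Besides the bound in Table~\ref{tab}, \citet{azl} obtain $\tilde O(b\lambda_{\le k}/(g^2\varepsilon))$ samples at constant confidence for their modified algorithm Oja$^{++}$. Up to logarithms, the second bound in \eqref{eq:complexity} is never larger, and it holds for the unmodified method. \citet{hnw} also treat updates of arbitrary rank, which we do not.

Two recent papers are closest to ours. \citet{prs} use the same variance parameter $\nu$. Their last-iterate bound multiplies $\nu/(g^2n)$ by $k^{1+o(1)}\mathrm{poly}(1/\delta)$, and their transient term has the prefactor $\binom dk$. With independent restarts and iterate averaging they obtain a leading term that weighs each pair of eigenvalues by its own gap. That term can be smaller than ours, but it comes with remainders that decay polynomially in $n$ even on rank-$k$ data.

\citet{xuli} allow unbounded sub-Gaussian data and prove an operator-norm bound that shrinks with the tail of the spectrum. Among our two bounds only the one on $\Delta_n$ does so. They also prove geometric convergence of Oja's method on rank-$k$ data from a random start, using the linear recursion that underlies our Theorem~\ref{thm:rank}. Their conditions force $\eta=O(\delta^2\lambda_k/(k\lambda_1)^2)$. What Theorem~\ref{thm:rank} adds is the whole range $\eta<1/b$ and the plain Krasulina update. Its contraction step is the familiar one for randomized Kaczmarz \citep{sv}.

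Our proofs use several known ideas. \citet{jain} view Oja's method as a random matrix product applied once to a Gaussian vector. Graph coordinates appear in \citet{azl}, \citet{hnw} and \citet{xuli}, and \citet{hnw} control them through high Schatten norms. The trace-exponential method is due to \citet{aw}, and the shift-independent bound on inverses of Gaussian matrices to \citet{sst}. What we believe to be new is the reduction of global convergence to a trajectory started at the solution, together with estimates for that trajectory that do not involve $\lambda_1$.

\paragraph{Open questions}
(1) We do not know whether \eqref{eq:plain} is necessary. Because of it, the burn-in we obtain for the plain version is
\[
\tilde O\Big(\frac b{g^2}\Big(\lambda_k+\frac{k\lambda_{>k}}{\delta^2}+\frac{\sqrt{k\lambda_1\lambda_{>k}}}{\delta}\Big)\Big),
\]
which matches the lower bound only when the tail is small.
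(2) Can the burn-in of Corollary~\ref{cor} be achieved in a gap-free formulation, or without knowing $g$?

\section{Sketch of analysis}\label{sec:sketch}
This section states the steps that lead to Theorem~\ref{thm:main}, under the hypotheses of that theorem. Complete proofs are in the Appendix. Section~\ref{sec:ref} expresses the iterate through the reference trajectory. Sections~\ref{sec:bad} and~\ref{sec:mom} control that trajectory. Section~\ref{sec:init} handles the random start.

\paragraph{Additional notations}
Let $\mathcal F_t$ be generated by $G,X_1,\dots,X_t$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and $X_t=(y_t,z_t)$. Set $\eta_0=\eta_1$ and
\[
\Gamma_t=\sum_{i=1}^t\eta_i,\qquad \zeta_t=\eta_tb\kappa\le\frac1{1500L},\qquad \rho_t=500\,\zeta_tL\le\frac13 .
\]

\subsection{A reference trajectory}\label{sec:ref}
Let $B_t=(I+\gamma_tX_tX_t^\top)\cdots(I+\gamma_1X_1X_1^\top)$, where the $\gamma_i$ are those of the actual run. By Lemma~\ref{lm:linear}, $V_t=B_tV_0$. The reference trajectory is $B_t\mathcal S$.

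Start from $T_0=0$, $K_0=I_k$, $D_0=I_{d-k}$ and $M_0=0$. Let $h_t,q_t,\mu_t$ be the quantities of Lemma~\ref{lm:factor} for $(T_{t-1},X_t,\gamma_t)$, and define
\begin{equation}\label{eq:rec}
\begin{aligned}
T_t&=T_{t-1}+\mu_th_tq_t^\top,&\qquad K_t&=K_{t-1}(I-\mu_ty_tq_t^\top),\\
D_t&=(I+\mu_th_tz_t^\top)D_{t-1},& M_t&=M_{t-1}+\mu_tK_{t-1}y_tz_t^\top D_{t-1}.
\end{aligned}
\end{equation}
Let $\sigma\ge1$ be the first $t\le n$ at which one of the inequalities
\begin{equation}\label{eq:good}
\|T_t\|^2\le\rho_t,\qquad \|K_t\|^2\le\exp\big(1-(2\lambda_k-g/2)\Gamma_t\big)
\end{equation}
fails, with $\sigma=\infty$ if there is none. We use \eqref{eq:rec} only for $t\le\sigma$, where $\mu_t>0$ by Appendix~\ref{app:basic}. For such $t$, Lemma~\ref{lm:factor} and induction give
\begin{equation}\label{eq:B}
B_t=\begin{pmatrix}I&0\\T_t&I\end{pmatrix}\begin{pmatrix}K_t^{-1}&K_t^{-1}M_t\\0&D_t\end{pmatrix}.
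\end{equation}
Put $F_t=G_1+M_tG_2$. By \eqref{eq:B}, the first $k$ columns of $B_tG$ have upper block $K_t^{-1}F_t$ and lower block $T_tK_t^{-1}F_t+D_tG_2$. Hence, whenever $F_t$ is invertible,
\begin{equation}\label{eq:key}
\gr\big(T_t+D_tG_2F_t^{-1}K_t\big)\subseteq V_t .
\end{equation}
We will use \eqref{eq:key} only at $t=n$. The matrices $F_t$ with $t<n$ may be singular.

\subsection{Bounding the probability of the bad event}\label{sec:bad}
\begin{prop}[The reference trajectory is stable]\label{prop:bad}
$\Prob(\sigma\le n)\le3\delta/8$.
\end{prop}
The proof uses one trace potential for each inequality in \eqref{eq:good}. In a unit direction $v$, the restoring drift and the variance of the noise both scale with $v^\top\Sigma_1v$. Comparing them direction by direction removes $\lambda_1$ from the condition on the learning rate.

\subsection{Iteration-wise second moments}\label{sec:mom}
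\begin{prop}[Noise floor and transverse growth]\label{prop:mom}
For $0\le t\le n$ the following hold.
\begin{enumerate}
\item[(i)] $\E\big[\|T_t\|_F^2\one{t\le\sigma}\big]\le6\eta_t\nu/g$.
\item[(ii)] For $Q\in\{I,\Sigma_2/\lambda_k\}$ and every $\mathcal F_0$-measurable matrix $Y$ with $d-k$ rows,
\[
\E_0\big[\|Q^{1/2}D_tY\|_F^2\one{t\le\sigma}\big]\le\exp\big((2\lambda_{k+1}+g/2)\Gamma_t\big)\,\|Q^{1/2}Y\|_F^2 .
\]
\end{enumerate}
\end{prop}
Part (ii) and \eqref{eq:good} show that $\|D_tG_2\|_F^2\|K_t\|^2$ decays like $e^{-g\Gamma_t}$.

\subsection{The random initialization}\label{sec:init}
\begin{prop}[Invertibility at the final time]\label{prop:init}
With the convention that a singular matrix has an inverse of infinite norm,
$\Prob\big(\sigma>n,\ \|F_n^{-1}\|>72\sqrt k/\delta\big)\le\delta/2$.
\end{prop}
This is the only step at which the two versions differ. In the damped version $M_n$ is independent of $G$. So $F_n$ is a Gaussian matrix plus an independent shift, and the size of the shift is irrelevant. In the plain version $M_n$ depends on $G$ through the $\gamma_t$, and we use \eqref{eq:plain} to show that the shift is small.

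Inserting the three propositions into \eqref{eq:key} proves Theorem~\ref{thm:main} (Appendix~\ref{app:main}).

\begin{thebibliography}{99}\small
\bibitem[Ahlswede and Winter(2002)]{aw} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inf. Theory}, 48(3), 2002.
\bibitem[Allen-Zhu and Li(2017)]{azl} Z.~Allen-Zhu and Y.~Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate. \emph{FOCS}, 2017.
\bibitem[Balsubramani et~al.(2013)]{bdf} A.~Balsubramani, S.~Dasgupta, and Y.~Freund. The fast convergence of incremental PCA. \emph{NeurIPS}, 2013.
\bibitem[Balzano(2022)]{balzano} L.~Balzano. On the equivalence of Oja's algorithm and GROUSE. \emph{AISTATS}, 2022.
\bibitem[Bhatia(1997)]{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[Gu et~al.(2026)]{gkty} A.~Gu, S.~Kumar, K.~Tian, and C.~Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.
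\bibitem[Huang et~al.(2021)]{hnw} D.~Huang, J.~Niles-Weed, and R.~Ward. Streaming $k$-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. \emph{COLT}, 2021.
\bibitem[Jain et~al.(2016)]{jain} P.~Jain, C.~Jin, S.~M. Kakade, P.~Netrapalli, and A.~Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. \emph{COLT}, 2016.
\bibitem[Krasulina(1969)]{krasulina} T.~P. Krasulina. The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix. \emph{USSR Comput. Math. Math. Phys.}, 9(6), 1969.
\bibitem[Oja(1982)]{oja} E.~Oja. Simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.}, 15, 1982.
\bibitem[Pham et~al.(2026)]{prs} T.~Pham, A.~Rinaldo, and P.~Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.
\bibitem[Raja and Bajwa(2020)]{raja} H.~Raja and W.~U. Bajwa. Distributed stochastic algorithms for high-rate streaming principal component analysis. arXiv:2001.01017, 2020.
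\bibitem[Sankar et~al.(2006)]{sst} A.~Sankar, D.~A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28(2), 2006.
\bibitem[Stich(2019)]{stich} S.~U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
\bibitem[Strohmer and Vershynin(2009)]{sv} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
\bibitem[Tang(2019)]{tang} C.~Tang. Exponentially convergent stochastic $k$-PCA without variance reduction. arXiv:1904.01750, 2019.
\bibitem[Vu and Lei(2013)]{vulei} V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 41(6), 2013.
\bibitem[Xu and Li(2026)]{xuli} H.~Xu and H.~Li. Inference and uncertainty quantification for streaming $r$-PCA. arXiv:2608.18374, 2026.
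\bibitem[Zhang and Balzano(2016)]{zb} D.~Zhang and L.~Balzano. Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. \emph{AISTATS}, 2016.
\end{thebibliography}

\appendix

\section{One-step estimates}\label{app:basic}
In each one-step computation we fix $1\le t\le n$ and work on the event $\{t\le\sigma\}\in\mathcal F_{t-1}$. We write $T=T_{t-1}$ and $x=(y,z)=X_t$, and we drop the index $t$ from $\eta,\gamma,\omega,\mu,h,q,\zeta,\rho$. On this event $\|T\|^2\le\rho_{t-1}\le1/3$, so
\begin{equation}\label{eq:hq}
\|h\|^2\le2b,\qquad\|q\|^2\le2b .
\end{equation}
Since $L>1$, condition \eqref{eq:steps} gives
\begin{equation}\label{eq:eta}
\eta b\le\zeta\le\zeta L\le\tfrac1{1500},\qquad \eta b\lambda_k=\zeta g,\qquad (1-g\eta_t/2)\,\eta_{t-1}\le\eta_t .
\end{equation}
In particular $\rho_{t-1}\le2\rho$.

We have $1/\mu=1/\eta+\xi$ with $\xi=\|y\|^2-\omega+z^\top Ty$. Since $0\le\omega\le\|x\|^2$, we get $|\xi|\le\frac32\|x\|^2$. Using $\mu-\eta=-\mu\eta\xi$, we conclude that
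\begin{equation}\label{eq:mu}
0<\mu\le\tfrac43\eta,\qquad\mu^2\le2\eta^2,\qquad|\mu-\eta|\le2\eta^2\|x\|^2\le2\eta^2b .
\end{equation}
The same bounds hold with $\gamma$ in place of $\mu$. We also use the following facts without comment:
\[
\E zy^\top=0,\qquad\lambda_kI\preceq\Sigma_1\preceq bI,\qquad\Sigma_2\preceq\lambda_{k+1}I,\qquad\lambda_{k+1}=(1-1/\kappa)\lambda_k .
\]

\section{Proof of Proposition~\ref{prop:bad}}
We use two trace inequalities \citep[Chapter IX]{bhatia}. The Golden--Thompson inequality states that $\tr e^{A+C}\le\tr(e^Ae^C)$ for symmetric $A,C$. The Lieb--Thirring inequality states that $\tr[(A^{1/2}CA^{1/2})^p]\le\tr(A^pC^p)$ for $A,C\succeq0$ and real $p\ge1$. We also use $e^A\preceq I+A+A^2$ for symmetric $A$ with $\|A\|\le1$.

\paragraph{Step 1: the bound on $T_t$.}
Let $\theta_t=2L/\rho_t=1/(250\zeta_t)$ and $\Phi_t=\tr\exp(\theta_tT_t^\top T_t)$. We claim that
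\begin{equation}\label{eq:Phi}
\E_{t-1}\Phi_t\le\Phi_{t-1}+ke^L\qquad\text{on }\{t\le\sigma\}.
\end{equation}
With $f=T^\top h$ we have $T_t^\top T_t=T^\top T+H$, where
\[
H=\mu(fq^\top+qf^\top)+\mu^2\|h\|^2qq^\top .
\]
By \eqref{eq:hq}--\eqref{eq:mu}, $\|f\|^2\le4b\rho$ and $\|H\|\le6\eta b$. So $\|\theta_tH\|\le1$.

Let $v$ be a unit eigenvector of $T^\top T$ with eigenvalue $\tau\le\min\{1,2\rho\}$, and let $\ell=v^\top\Sigma_1v\in[\lambda_k,b]$. Then $q^\top v=y^\top v+z^\top Tv$ and $f^\top v=z^\top Tv-\tau y^\top v$, while $\E_{t-1}(z^\top Tv)^2\le\lambda_{k+1}\tau$. Hence
\[
\E_{t-1}(q^\top v)^2\le2\ell,\qquad\E_{t-1}(f^\top v)^2\le2\tau\ell,\qquad
\E_{t-1}(f^\top v)(q^\top v)\le-\tau(\ell-\lambda_{k+1})\le-\tau\ell/\kappa .
\]
In $\E_{t-1}v^\top Hv$, replacing $\mu$ by $\eta$ in the first term of $H$ costs at most $8\eta^2b\ell$. The second term of $H$ contributes at most $8\eta^2b\ell$. Therefore
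\[
\E_{t-1}v^\top Hv\le-2\eta\tau\ell/\kappa+16\eta^2b\ell .
\]
Bounding the three terms of $Hv$ separately gives
\[
\E_{t-1}\|Hv\|^2\le3\big(16\eta^2b\rho\ell+16\eta^2b\rho\ell+64\eta^4b^3\ell\big)\le100\,\eta^2b\rho\ell .
\]
Put $\beta=\eta\ell/\kappa\in[\eta g,1]$, so that $\eta^2b\ell=\beta\zeta$. Since $\theta_t\rho=2L$ and $16\zeta+200\zeta L\le\rho/2$, we obtain
\[
e^{\theta_t\tau}\,\E_{t-1}v^\top e^{\theta_tH}v
\le e^{\theta_t\tau}\big(1+\theta_t\beta(\rho/2-2\tau)\big)
\le\exp\big(\theta_t\tau+\theta_t\beta(\rho/2-2\tau)\big).
\]
If $\tau\ge\rho/2$, the last exponent is at most $(1-\beta)\theta_t\tau$, which is at most $\theta_{t-1}\tau$ by \eqref{eq:eta}. If $\tau<\rho/2$, it is at most $\theta_t\tau+\theta_t(\rho/2-\tau)=L$. In both cases the right side is at most $e^{\theta_{t-1}\tau}+e^L$. Summing over an orthonormal eigenbasis of $T^\top T$ and applying Golden--Thompson proves \eqref{eq:Phi}.

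It follows that $\E\Phi_{n\wedge\sigma}\le k+nke^L\le2nke^L$. If $\sigma\le n$ and the first inequality of \eqref{eq:good} fails at $\sigma$, then $\Phi_\sigma>e^{2L}$. By Markov's inequality this has probability at most $2nke^{-L}=\delta/4$.

\paragraph{Step 2: the bound on $K_t$.}
We have $K_tK_t^\top=K_{t-1}(I+J)K_{t-1}^\top$, where $I+J\succeq0$ and
\[
J=-\mu(yq^\top+qy^\top)+\mu^2\|q\|^2yy^\top,\qquad\|LJ\|\le5L\eta b\le1 .
\]
Let $v$ be any unit vector and let $\ell=v^\top\Sigma_1v$. Then $\E_{t-1}(y^\top v)(q^\top v)=\ell$ and $\E_{t-1}(q^\top v)^2\le2\ell$. As in Step 1,
\begin{align*}
\E_{t-1}v^\top Jv&\le-2\eta\ell+(4\sqrt2+4)\eta^2b\ell\le-2\eta\ell+10\eta^2b\ell,\\
\E_{t-1}\|Jv\|^2&\le3\big(4\eta^2b\ell+4\eta^2b\ell+16\eta^4b^3\ell\big)\le26\eta^2b\ell .
\end{align*}
Now $\ell\ge\lambda_k$ and $36L\eta b\lambda_k=36L\zeta g\le g/2$. So
\[
\E_{t-1}v^\top e^{LJ}v\le1-L\eta\ell(2-36L\eta b)\le\exp\big(-L\eta(2\lambda_k-g/2)\big).
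\]
Let $A=K_{t-1}^\top K_{t-1}$. By polar decomposition, $K_tK_t^\top$ has the same eigenvalues as $A^{1/2}(I+J)A^{1/2}$. Lieb--Thirring gives
\[
\tr[(K_t^\top K_t)^L]\le\tr[A^L(I+J)^L]\le\tr[A^Le^{LJ}].
\]
Thus $\Psi_t=\tr[(K_t^\top K_t)^L]\exp(L(2\lambda_k-g/2)\Gamma_t)$, stopped at $\sigma$, is a nonnegative supermartingale with $\Psi_0=k$. If $\sigma\le n$ and the second inequality of \eqref{eq:good} fails at $\sigma$, then $\Psi_\sigma>e^L$. This has probability at most $ke^{-L}\le\delta/8$. Adding the two probabilities finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:mom}}

\paragraph{Part (i).}
Put $p=\|y\|\|z\|$ and $m=(\|Ty\|^2+\|T^\top z\|^2)^{1/2}$. We have
\begin{gather*}
\|T_t\|_F^2=\|T\|_F^2+2\mu\,h^\top Tq+\mu^2\|h\|^2\|q\|^2,\\
h^\top Tq=z^\top Ty+\|T^\top z\|^2-\|Ty\|^2-(Ty)^\top TT^\top z .
\end{gather*}
Hence $|h^\top Tq|\le|z^\top Ty|+\frac32m^2$. Moreover,
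\[
\|x\|^2|z^\top Ty|\le\|y\|^2\|z\|\|Ty\|+\|z\|^2\|y\|\|T^\top z\|\le\sqrt b\,pm .
\]
By \eqref{eq:mu}, it follows that $2|\mu-\eta||h^\top Tq|\le\eta^2(2p^2+8bm^2)$. Next,
\[
\|h\|\|q\|\le p+\|z\|\|T^\top z\|+\|Ty\|\|q\|\le p+\sqrt{3b}\,m,
\]
so $\mu^2\|h\|^2\|q\|^2\le\eta^2(4p^2+12bm^2)$.

Let $\ell=\E_{t-1}\|Ty\|^2\ge\lambda_k\|T\|_F^2$. Then $\E_{t-1}\|T^\top z\|^2\le(1-1/\kappa)\ell$. This gives $\E_{t-1}h^\top Tq\le-\ell/\kappa$ and $\E_{t-1}m^2\le2\ell$. Since $\E p^2=\nu$,
\[
\E_{t-1}\|T_t\|_F^2\le\|T\|_F^2-\frac{\eta\ell}\kappa(2-40\zeta)+6\eta^2\nu\le\big(1-\tfrac32\eta g\big)\|T\|_F^2+6\eta^2\nu .
\]
So $a_t=\E[\|T_t\|_F^2\one{t\le\sigma}]$ satisfies $a_0=0$ and $a_t\le(1-\frac32\eta_tg)a_{t-1}+6\eta_t^2\nu$. By \eqref{eq:eta},
\[
\big(1-\tfrac32\eta_tg\big)\eta_{t-1}\le(1-\eta_tg)\big(1-\tfrac12\eta_tg\big)\eta_{t-1}\le(1-\eta_tg)\eta_t .
\]
Induction now gives $a_t\le6\eta_t\nu/g$.

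\paragraph{Part (ii).}
It suffices to treat a single column $v$ of $Y$. Both choices of $Q$ are diagonal and satisfy
\[
0\preceq Q\preceq I,\qquad\Sigma_2Q\preceq\lambda_{k+1}Q,\qquad Q\Sigma_2Q\preceq\Sigma_2\preceq\lambda_kQ .
\]
We measure $D_tv$ with the indefinite form $\Omega=\diag(-I_k,Q)$. For $t\le\sigma$ define
\[
\mathcal A_t=B_t\big((0,v)+\mathcal S\big)=(0,D_tv)+\gr(T_t),\qquad\psi_t=\sup_{u\in\mathcal A_t}u^\top\Omega u .
\]
The second expression for $\mathcal A_t$ comes from \eqref{eq:B}. We have $\psi_t\ge\|Q^{1/2}D_tv\|^2$ and $\psi_0=\|Q^{1/2}v\|^2$. It is therefore enough to prove that
\begin{equation}\label{eq:psi}
\E_{t-1}\psi_t\le\big(1+(2\lambda_{k+1}+g/2)\eta\big)\psi_{t-1}\qquad\text{on }\{t\le\sigma\}.
\end{equation}

Since $\|T\|^2\le1/3$, every $u'\in\gr(T)$ satisfies $u'^\top\Omega u'\le-\frac12\|u'\|^2$. So the supremum defining $\psi_{t-1}$ is attained at some $u_*=(a,w)$, and $u_*^\top\Omega u'=0$ for all $u'\in\gr(T)$. Put $\phi=x^\top u_*$ and $\phi'=x^\top\Omega u_*$. Each point of $\mathcal A_t$ has the form $u=(I+\gamma xx^\top)(u_*+u')$ with $u'\in\gr(T)$. Using $\|\Omega\|\le1$,
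\begin{align*}
u^\top\Omega u
&\le\psi_{t-1}-\tfrac12\|u'\|^2+2\gamma(\phi+x^\top u')(\phi'+x^\top\Omega u')+\gamma^2b(\phi+x^\top u')^2\\
&\le\psi_{t-1}+2\gamma\phi\phi'+2\gamma^2b\phi^2+2\gamma\sqrt b\,(|\phi|+|\phi'|)\|u'\|-\tfrac14\|u'\|^2\\
&\le\psi_{t-1}+2\gamma\phi\phi'+10\gamma^2b(\phi^2+\phi'^2).
\end{align*}
The second line uses $2\gamma b+2\gamma^2b^2\le1/4$, and the third maximizes over $\|u'\|$. By \eqref{eq:mu} for $\gamma$,
\[
\psi_t\le\psi_{t-1}+2\eta\phi\phi'+22\eta^2b(\phi^2+\phi'^2).
\]
Now $\phi=y^\top a+z^\top w$ and $\phi'=-y^\top a+z^\top Qw$, and $w^\top Qw=\psi_{t-1}+\|a\|^2$. With $\ell=a^\top\Sigma_1a\ge\lambda_k\|a\|^2$ we get
\begin{gather*}
\E_{t-1}\phi\phi'\le\lambda_{k+1}(\psi_{t-1}+\|a\|^2)-\ell\le\lambda_{k+1}\psi_{t-1}-\ell/\kappa,\\
\max\{\E_{t-1}\phi^2,\ \E_{t-1}\phi'^2\}\le\ell+\lambda_kw^\top Qw\le2\ell+\lambda_k\psi_{t-1}.
\end{gather*}
Consequently
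\[
\E_{t-1}\psi_t\le\big(1+2\eta\lambda_{k+1}+44\zeta\eta g\big)\psi_{t-1}-\frac{\eta\ell}\kappa(2-88\zeta).
\]
Since $\zeta\le1/88$, this proves \eqref{eq:psi}. \qed

\section{Proof of Proposition~\ref{prop:init}}
We use Lemma~\ref{lm:sst}, which is stated and proved at the end of this appendix.

\paragraph{Damped version.}
Here $\gamma_t=\eta_t$, so $\sigma$ and $M_{n\wedge\sigma}$ are functions of the data alone. Condition on the data and on $G_2$, and apply Lemma~\ref{lm:sst} to $G_1+M_{n\wedge\sigma}G_2$. The probability in question is at most $\delta/8$.

\paragraph{Plain version.}
Let $Y=G_2G_1^{-1}$, so that $F_n=(I+M_nY)G_1$ on $\{\sigma>n\}$. By Lemma~\ref{lm:sst}, $\Prob(\|G_1^{-1}\|>36\sqrt k/\delta)\le\delta/4$. It remains to show that
\begin{equation}\label{eq:MY}
\Prob\big(\|M_{n\wedge\sigma}Y\|_F>\tfrac12\big)\le\delta/4 .
\end{equation}
By \eqref{eq:rec}, $M_{n\wedge\sigma}Y=\sum_{t=1}^nZ_t$, where $Z_t=\one{t\le\sigma}\,\mu_tK_{t-1}y_tz_t^\top D_{t-1}Y$. Put
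\[
N=\|\Sigma_2^{1/2}Y\|_F^2,\qquad N_t=\one{t\le\sigma}\|K_{t-1}\|^2\|\Sigma_2^{1/2}D_{t-1}Y\|_F^2 .
\]
By \eqref{eq:good} and Proposition~\ref{prop:mom}(ii) with $Q=\Sigma_2/\lambda_k$,
\[
\E_0N_t\le e^{1-g\Gamma_{t-1}}N\le3e^{-g\Gamma_t}N .
\]
From \eqref{eq:mu} we have $\E_{t-1}\|Z_t\|_F^2\le2\eta_t^2bN_t$. Since $\E yz^\top=0$, we may replace $\mu_t$ by $\mu_t-\eta_t$ in $\E_{t-1}Z_t$. Every scalar random variable $\phi$ satisfies $\|\E[y\phi]\|^2\le\lambda_1\E\phi^2$. Applying this to each column gives
\[
\|\E_{t-1}Z_t\|_F\le2\eta_t^2b\sqrt{\lambda_1N_t}.
\]
Let $a=\eta_1b/g$, and note that $\sum_t\eta_te^{-c\Gamma_t}\le1/c$ for every $c>0$. Orthogonality of martingale differences and Minkowski's inequality give, respectively,
\[
\E_0\Big\|\sum_t(Z_t-\E_{t-1}Z_t)\Big\|_F^2\le6aN,\qquad
\E_0\Big\|\sum_t\E_{t-1}Z_t\Big\|_F^2\le48a^2\lambda_1N .
\]
Hence $\E_0\|M_{n\wedge\sigma}Y\|_F^2\le96a(1+a\lambda_1)N$. Also $\E[N\mid G_1]=\lambda_{>k}\|G_1^{-1}\|_F^2$.

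Put $\chi=384\lambda_{>k}a(1+a\lambda_1)$. Apply Markov's inequality conditionally on $G_1$, and then Lemma~\ref{lm:sst}. The probability in \eqref{eq:MY} is at most
\[
\E\min\{1,\chi\|G_1^{-1}\|_F^2\}=\int_0^1\Prob\big(\chi\|G_1^{-1}\|_F^2>u\big)\,du\le\int_0^19\sqrt{k\chi/u}\,du=18\sqrt{k\chi}.
\]
By \eqref{eq:plain}, $k\chi\le1.92\cdot10^{-4}\delta^2\le(\delta/72)^2$. This proves \eqref{eq:MY}. \qed

\subsection{Auxiliary lemma for Proposition~\ref{prop:init}}
The following is a Frobenius-norm form of a bound of \citet{sst}, proved by their argument.
\begin{lm}[Inverse of a shifted Gaussian matrix]\label{lm:sst}
Let $A$ be the sum of a fixed $k\times k$ matrix and a standard Gaussian one. Then $\Prob(\|A^{-1}\|_F\ge r)\le9\sqrt k/r$ for all $r>0$.
\end{lm}
\begin{proof}
Let $e_1$ be the first basis vector. Then $1/\|A^{-1}e_1\|$ is the distance from the first row of $A$ to the span of the other rows. Given those rows, it is the absolute value of a Gaussian variable of variance one. So $\Prob(\|A^{-1}e_1\|\ge r)\le\sqrt{2/\pi}/r$. Multiplying $A$ by an orthogonal matrix changes only the shift, so the same bound holds for every fixed unit vector. For an independent standard Gaussian $u\in\R^k$, it follows that
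\[
\Prob(\|A^{-1}u\|\ge r/2)\le2\sqrt{2k/\pi}/r .
\]
Given $A$, the variable $\|A^{-1}u\|^2$ has mean $\|A^{-1}\|_F^2$ and second moment at most $3\|A^{-1}\|_F^4$. By the Paley--Zygmund inequality, it is at least a quarter of its mean with probability at least $3/16$. Therefore $\Prob(\|A^{-1}\|_F\ge r)\le\frac{32}3\sqrt{2k/\pi}/r\le9\sqrt k/r$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\G$ be the event on which
\[
\sigma>n,\qquad\|F_n^{-1}\|\le\frac{72\sqrt k}\delta,\qquad
\|D_nG_2\|_F^2\le\frac{8dk}\delta\exp\big((2\lambda_{k+1}+g/2)\Gamma_n\big).
\]
Apply Proposition~\ref{prop:mom}(ii) with $Q=I$ and $Y=G_2$, and use $\E\|G_2\|_F^2\le dk$. By Markov's inequality, the probability that $\sigma>n$ and the third condition fails is at most $\delta/8$. Together with Propositions~\ref{prop:bad} and~\ref{prop:init}, this gives
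\[
\Prob(\G^c)\le3\delta/8+\delta/2+\delta/8=\delta .
\]
On $\G$, inequality \eqref{eq:good} holds at time $n$. So $\Xi=D_nG_2F_n^{-1}K_n$ satisfies
\[
2\|\Xi\|_F^2\le2\cdot\frac{8dk}\delta\cdot\frac{72^2k}{\delta^2}\cdot e^{1-g\Gamma_n}\le R_n .
\]
By \eqref{eq:key} and \eqref{eq:graph}, on $\G$ we have
\[
\Delta_n\le2\|T_n\|_F^2+R_n,\qquad\Delta_n^{\op}\le2\|T_n\|^2+R_n\le2\rho_n+R_n .
\]
The second inequality is the claimed operator-norm bound. For the first, Proposition~\ref{prop:mom}(i) and $\Prob(\G)\ge1/2$ give $\E[\|T_n\|_F^2\mid\G]\le12\eta_n\nu/g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The schedule satisfies \eqref{eq:steps}, with $\eta_1=g/(1500\,b\lambda_kL)$. It also has $\eta_n\le4/(gn)$ and $\Gamma_n\ge\lfloor n/2\rfloor\eta_1\ge n\eta_1/3$. Substitute these into Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:rank} and Proposition~\ref{prop:lower}}
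\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Here $z=0$ almost surely. Suppose that $\gr(Y_0)\subseteq V_0$ for a matrix $Y_0$ determined by the initialization. By Lemmas~\ref{lm:linear} and~\ref{lm:factor}, $\gr(Y_t)\subseteq V_t$ for all $t$, where
\[
Y_t=Y_{t-1}(I-\mu_ty_ty_t^\top),\qquad\frac1{\mu_t}=\frac1\eta+\|y_t\|^2-\omega_t\in\Big[\frac1\eta,\ \frac1\eta+b\Big].
\]
The function $\mu\mapsto\mu(2-\mu b)$ is increasing on $[0,1/b]$ and equals $\alpha\eta$ at $\mu=\eta/(1+\eta b)$. Hence
\[
\|Y_t\|_F^2=\|Y_{t-1}\|_F^2-\mu_t(2-\mu_t\|y_t\|^2)\|Y_{t-1}y_t\|^2\le\|Y_{t-1}\|_F^2-\alpha\eta\|Y_{t-1}y_t\|^2 .
\]
Take conditional expectations and use $\Sigma_1\succeq\lambda_kI$. With \eqref{eq:graph}, this gives $\E_0\Delta_t\le(1-\alpha\eta\lambda_k)^t\|Y_0\|_F^2$.

For (i), choose an orthonormal basis $u_1,\dots,u_k$ of $\mathcal S$ with $U^*P_0u_i=(\cos^2\vartheta_i)u_i$. The vector $P_0u_i/\cos^2\vartheta_i\in V_0$ is the sum of $u_i$ and a vector of length $\tan\vartheta_i$ orthogonal to $\mathcal S$. These $k$ vectors therefore span a graph $\gr(Y_0)$ with $\|Y_0\|_F^2=\sum_i\tan^2\vartheta_i$.

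For (ii), take $Y_0=G_2G_1^{-1}$ and $\G=\{\|G_1^{-1}\|_F\le9\sqrt k/\delta\}$. Lemma~\ref{lm:sst} gives $\Prob(\G)\ge1-\delta$. The bound follows from $\E[\|Y_0\|_F^2\mid G_1]=(d-k)\|G_1^{-1}\|_F^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $e_1,\dots,e_d$ be the standard basis. Under the first distribution, $X$ equals each of $\pm\sqrt b\,e_i$ with probability $\lambda_i/(2b)$, and equals $0$ with the remaining probability. The second distribution exchanges $e_k$ and $e_{k+1}$. Let $U$ and $U'$ be the two principal projectors.

For any projector $P$ of rank $k$, some unit vector $v\in\mathrm{span}(e_1,\dots,e_{k+1})$ satisfies $Pv=0$. Since $\|Uv\|^2+\|U'v\|^2\ge1$, one of $\|(I-P)U\|^2$ and $\|(I-P)U'\|^2$ is at least $1/2$. So every output fails for at least one of the two distributions.

Let $p$ and $p'$ be the two probability mass functions of the $n$ samples. The two failure probabilities add up to at least
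\[
\sum\min\{p,p'\}\ge\frac12\Big(\sum\sqrt{pp'}\Big)^2=\frac12\Big(1-\frac{(\sqrt{\lambda_k}-\sqrt{\lambda_{k+1}})^2}{b}\Big)^{2n},
\]
where the inequality is Cauchy--Schwarz. Finally, $(\sqrt{\lambda_k}-\sqrt{\lambda_{k+1}})^2\le g^2/\lambda_k\le b$, and the larger of the two failure probabilities is at least half their sum.
\end{proof}

\end{document}
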